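\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\fro}[1]{\|#1\|_{\mathsf F}}
\newcommand{\ct}{\mathsf H}
\newcommand{\C}{\mathbb C}
\newcommand{\Ex}{\mathbb E}
\def\cA{\mathcal A}\def\cG{\mathcal G}\def\cH{\mathcal H}\def\cI{\mathcal I}
\def\cP{\mathcal P}\def\cQ{\mathcal Q}\def\cR{\mathcal R}\def\cS{\mathcal S}
\def\cT{\mathcal T}
\def\mB{\bm B}\def\mE{\bm E}\def\mF{\bm F}\def\mI{\bm I}\def\mJ{\bm J}
\def\mL{\bm L}\def\mM{\bm M}\def\mN{\bm N}\def\mR{\bm R}\def\mS{\bm S}
\def\mU{\bm U}\def\mV{\bm V}\def\mW{\bm W}\def\mX{\bm X}\def\mZ{\bm Z}
\def\vb{\bm b}\def\ve{\bm e}\def\vv{\bm v}\def\vx{\bm x}\def\vy{\bm y}
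\def\Xn{\bm X^\natural}\def\Zn{\bm Z^\natural}

\title{A Short Convergence Proof for Blind Super-resolution\\
via Fast Iterative Hard Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the linear convergence of FIHT-VHL,
the blind super-resolution algorithm of Zhu, Chen and Gao. It yields everything
that their proof establishes, and it lowers the sample complexity from
$\mathcal O(s^2r^2\log^2(sn))$ to $\mathcal O(s^2r^{3/2}\log(sn))$. Their
theorem is printed with the initial error measured before the Hankel lift,
whereas their proof measures it after the lift. We obtain the printed
inequality too from iteration $2\log n/\log\log n$ onward, but for earlier
iterations only up to a factor $n$.
\end{abstract}

\section{Introduction}

In blind super-resolution, $r$ point sources with locations $\tau_k$ and
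amplitudes $d_k$ are seen through unknown point spread functions $\bm g_k$:
\[
\vy[i]=\sum_{k=1}^r d_ke^{-2\pi\imath\tau_k i}\bm g_k[i],\qquad i=0,\dots,n-1.
\]
Suppose that $\bm g_k=\mB\bm h_k$, where $\mB\in\C^{n\times s}$ is known,
has rows $\vb_i^\ct$, and $s<n$. Let $\Xn\in\C^{s\times n}$ have columns
$\vx_i^\natural=\sum_k d_ke^{-2\pi\imath\tau_k i}\bm h_k$. Then
\[
\vy=\cA(\Xn),\qquad\text{where }\cA(\mX)[i]=\vb_i^\ct\vx_i,
\]
and the task is to find $\Xn$. Fix $n_1+n_2=n+1$. The vectorized Hankel lift
$\cH(\mX)\in\C^{sn_1\times n_2}$ has $\vx_{j+k}$ as its $(j,k)$ block, for
$0\le j<n_1$ and $0\le k<n_2$. The matrix $\Zn=\cH(\Xn)$ has rank at most $r$
\cite{CGMW}. As in \cite{ZCG}, we take its rank to be $r$.

Zhu, Chen and Gao \cite{ZCG} exploit this structure in Fast Iterative Hard
Thresholding via Vectorized Hankel Lift (FIHT-VHL). Their convergence proof
imports a restricted isometry on the tangent space at $\Zn$ from \cite{CGMW},
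an initialization bound from \cite{MC}, and perturbation bounds from
\cite{WCCL}. It then transfers the restricted isometry to the tangent space of
every iterate and estimates four error terms.

We shorten this argument in two ways. First, both the initialization and the
iteration are governed by one operator $\cQ$ with $0\preceq\cQ\preceq\nu\cI$,
where $\nu$ bounds $\|\vb_i\|_2^2$. The inequality $\cQ^2\preceq\nu\cQ$ lets us
estimate each step directly at $\Zn$, so the transfer lemma is no longer needed.
Second, the first column and last block row of $\Zn$ together contain all of
$\Xn$. As a result, the initialization bound follows in a few lines from the
same Bernstein estimate as the restricted isometry. The only outside results
used are the matrix Bernstein inequality and textbook linear algebra.

\medskip\noindent\textbf{Related works:}
The lift and its convex analysis are due to Chen et al.\ \cite{CGMW}. FIHT and
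the inductive scheme that we follow come from Cai, Wang and Wei \cite{CWW} and
Wei et al.\ \cite{WCCL}. The closest later analysis we know is that of Xiang et
al.\ \cite{X}, who extend \cite{ZCG} to demixing. They keep the transfer lemma,
the four error terms and the imported probabilistic bounds.

Factorized gradient methods are treated by Mao and Chen \cite{MC} and by Li,
Cui and Zhang \cite{LCZ}. For their method, the latter authors point out that
local convergence needs only a norm bound and a restricted isometry at the
target \cite[Theorem 3]{LCZ}. The guarantees in \cite{LCZ,MC,X} all use order
$s^2r^2\log^2(sn)$ samples. The operator $\cQ$ is not new: it is the Hessian of
the penalized loss of \cite{LCZ,X} in the lifted variable. Its analogue for
Gaussian measurements underlies the lifted restricted isometry of Wu et al.\
\cite{WCXY}, which is a condition on all low rank matrices and is not assumed
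here.

\medskip\noindent\textbf{Organization:}
Section 2 expresses the algorithm through $\cQ$. Section 3 states the result
and compares it with \cite{ZCG}. Section 4 contains all proofs, and Section 5
concludes. The algorithm is unchanged, so we refer to \cite{ZCG} for
experiments.

\medskip\noindent\textbf{Notations and preliminaries:}
Matrix spaces carry the Frobenius inner product. The symbol $\|\cdot\|$ is the
spectral norm of a matrix or the induced norm of an operator. Write
$\Zn=\mU\bm\Sigma\mV^\ct$ for a compact SVD, with singular values
$\sigma_1\ge\dots\ge\sigma_r>0$, and put $\kappa=\sigma_1/\sigma_r$. The
orthogonal projector onto the tangent space at $\Zn$ is
\[
\cP(\mW)=\mW-\mL\mW\mR,\qquad \mL=\mI-\mU\mU^\ct,\quad \mR=\mI-\mV\mV^\ct .
\]
The corresponding objects at an iterate $\mZ^t$ are $\cP_t,\mL_t,\mR_t$.

Let $\mJ_i\in\{0,1\}^{n_1\times n_2}$ indicate the antidiagonal $j+k=i$, and
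let $w_i\in[1,n]$ be its number of ones. The maps
$\cG_i\vv=w_i^{-1/2}\mJ_i\otimes\vv$ on $\C^s$ are isometries with mutually
orthogonal ranges. We have $\cH(\mX)=\sum_i\sqrt{w_i}\,\cG_i\vx_i$, and the
pseudoinverse $\cH^\dagger(\mZ)$ has columns $w_i^{-1/2}\cG_i^*\mZ$. Hence
$\cH^\dagger\cH=\cI$, $\|\cH^\dagger\|\le1$ and $\|\cH\|\le\sqrt n$.

We use three standard facts.
\begin{itemize}
\item[(F1)] The truncated SVD $\cT_r(\mW)$ is a nearest matrix of rank at most
$r$ to $\mW$, in both the spectral and the Frobenius norm \cite{SS}.
\item[(F2)] Orthogonal projectors $\bm\Pi,\bm\Pi'$ of equal rank satisfy
$\|\bm\Pi-\bm\Pi'\|=\|(\mI-\bm\Pi')\bm\Pi\|$ \cite{SS}.
\item[(F3)] (Matrix Bernstein, \cite[Theorem 1.6]{T}.) Let $\mS_i$ be
independent, centered $d_1\times d_2$ random matrices. Suppose that every
$\|\mS_i\|$, as well as $\|\sum_i\Ex\mS_i\mS_i^\ct\|$ and
$\|\sum_i\Ex\mS_i^\ct\mS_i\|$, is at most $\beta$. Then for $0<\eta\le1$,
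\[
\mathbb P\Big(\Big\|\sum_i\mS_i\Big\|\ge\eta\Big)
\le(d_1+d_2)\exp\Big(\frac{-\eta^2/2}{\beta+\beta\eta/3}\Big)
\le(d_1+d_2)e^{-\eta^2/(3\beta)}.
\]
\end{itemize}

\section{Fast Iterative Hard Thresholding in Lifted Form}

With step size $\alpha=1$, FIHT-VHL starts from $\mZ^0=\cT_r\cH\cA^*(\vy)$ and
computes, for $t=0,1,\dots$,
\[
\mX^t=\cH^\dagger(\mZ^t),\qquad
\mW^t=\cP_t\cH\big(\mX^t-\cA^*(\cA(\mX^t)-\vy)\big),\qquad
\mZ^{t+1}=\cT_r(\mW^t).
\]
The operator $\cA^*\cA$ multiplies column $i$ by $\vb_i\vb_i^\ct$. Set
$\mM_i=\vb_i\vb_i^\ct-\mI$, $\mE^t=\mZ^t-\Zn$, and
\begin{equation}\label{eq:Q}
\cQ=\cI+\cH(\cA^*\cA-\cI)\cH^\dagger=\cI+\sum_i\cG_i\mM_i\cG_i^* .
\end{equation}
Then $\mZ^0=\cT_r(\cQ\Zn)$ and
$\mW^t=\cP_t(\mZ^t-\cQ\mE^t)=\mZ^t-\cP_t\cQ\mE^t$. By (F1) and the triangle
inequality, $\cT_r$ at most doubles the distance to $\Zn$. Therefore
\begin{equation}\label{eq:err}
\|\mE^0\|\le2\|(\cQ-\cI)\Zn\|,\qquad
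\fro{\mE^{t+1}}\le2\fro{(\cI-\cP_t\cQ)\mE^t}.
\end{equation}

\section{Main Result}

The two assumptions are those of \cite{ZCG}.

\begin{assumption}\label{a:1}
The vectors $\vb_i$ are i.i.d., $\Ex\,\vb_i\vb_i^\ct=\mI$, and every entry
satisfies $|\vb_i[\ell]|^2\le\mu_0$.
\end{assumption}

\begin{remark}
Put $\nu=\mu_0s$. Then $\|\vb_i\|_2^2\le\nu$, and taking expectations gives
$\nu\ge1$. The operator $\cQ$ acts as $\vb_i\vb_i^\ct$ on the range of $\cG_i$,
and as the identity on the orthogonal complement of all these ranges. Thus
\begin{equation}\label{eq:basic}
0\preceq\cQ\preceq\nu\cI,\qquad \|\mM_i\|\le\nu,\qquad
\Ex\mM_i^2=\Ex\big[\|\vb_i\|_2^2\,\vb_i\vb_i^\ct\big]-\mI\preceq\nu\mI .
\end{equation}
\end{remark}

\begin{assumption}\label{a:2}
With $\rho=\mu_1r/n$, the $s\times r$ blocks $\mU_0,\dots,\mU_{n_1-1}$ of $\mU$
and the rows $\ve_k^\ct\mV$ of $\mV$ satisfy $\fro{\mU_j}^2\le\rho$ and
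$\|\ve_k^\ct\mV\|_2^2\le\rho$.
\end{assumption}

\begin{theorem}\label{thm}
Let Assumptions \ref{a:1} and \ref{a:2} hold, let $0<\varepsilon\le1/2$, and
suppose that
\begin{equation}\label{eq:n}
n\ge C\kappa^2\mu_0^2\mu_1s^2r^{3/2}\log(sn)/\varepsilon^2,\qquad C=4\cdot10^4 .
\end{equation}
Then, with probability at least $1-4n^{-2}$, for all $t\ge0$,
\begin{equation}\label{eq:main}
\fro{\mZ^{t+1}-\Zn}\le\varepsilon\fro{\mZ^t-\Zn}
\quad\text{and}\quad
\fro{\mX^t-\Xn}\le\varepsilon^t\fro{\mZ^0-\Zn}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
On the same event, $\fro{\mX^t-\Xn}\le n\varepsilon^t\fro{\mX^0-\Xn}$ for all
$t\ge0$.
\end{corollary}

\begin{remark}\label{rem:printed}
Theorem 3.1 of \cite{ZCG} assumes \eqref{eq:n} with $r^2\log^2(sn)$ in place of
$r^{3/2}\log(sn)$, and its proof takes $\varepsilon\le1/6$. Its conclusion is
printed as
\begin{equation}\label{eq:printed}
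\fro{\mX^t-\Xn}\le2^{-t}\fro{\mX^0-\Xn}.
\end{equation}
The proof there shows that $\fro{\mZ^t-\Zn}$ halves at each step, and then
invokes $\fro{\mX^t-\Xn}\le\fro{\mZ^t-\Zn}$. This gives \eqref{eq:main} with
rate $1/2$. It does not give \eqref{eq:printed}, for which the reverse
comparison would be needed at $t=0$. The other FIHT guarantees
\cite[Theorem 1]{CWW} and \cite[Theorem 2]{WCXY} also have the lifted initial
error on the right. So Theorem \ref{thm} contains the whole result proved in
\cite{ZCG}, under a weaker hypothesis.
\end{remark}

\begin{remark}
The hypothesis of \cite{ZCG} allows us to take $\varepsilon=1/(2\sqrt{\log n})$
in \eqref{eq:n}. Corollary \ref{cor} then gives \eqref{eq:printed} with the
extra factor $n(\log n)^{-t/2}$. Hence \eqref{eq:printed} holds exactly as
printed for all $t\ge2\log n/\log\log n$. We do not prove it for smaller
$t\ge1$, and we know of no proof in that range.
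\end{remark}

\section{Proof of Main Result}

The proof rests on three lemmas, which are proved in Sections 4.1--4.3. Only
the first is probabilistic.

\begin{lemma}\label{l:prob}
Let $0<\eta\le1$. With probability at least $1-4sn^2e^{-\eta^2/(6\nu\rho)}$,
\begin{equation}\label{eq:event}
\|\cP(\cQ-\cI)\cP\|\le\eta\quad\text{and}\quad\|(\cQ-\cI)\Zn\|\le\eta\sigma_1 .
\end{equation}
\end{lemma}

\begin{lemma}\label{l:geo}
If $\delta=\|\mE^t\|/\sigma_r<1$, then $\|\cP_t-\cP\|\le2\delta$, and both
$(\cI-\cP)\mE^t$ and $(\cI-\cP_t)\mE^t$ have Frobenius norm at most
$\delta\fro{\mE^t}$.
\end{lemma}

\begin{lemma}\label{l:step}
Let $0<\theta<1$. If $\|\cP(\cQ-\cI)\cP\|\le\theta$ and
$\|\mE^t\|\le\theta\sigma_r/\sqrt\nu$, then
$\fro{\mE^{t+1}}\le20\theta\fro{\mE^t}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm}]
Choose
\[
\theta_1=\frac{\varepsilon}{20},\qquad \theta_0=\frac{\theta_1}{r^{1/4}},\qquad
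\eta=\frac{\theta_0}{2\kappa\sqrt\nu},
\]
so that $\eta\le\theta_0\le\theta_1$. By \eqref{eq:n},
$\eta^2/(6\nu\rho)=\varepsilon^2n/(9600\kappa^2\nu^2\mu_1r^{3/2})\ge4\log(sn)$.
Thus \eqref{eq:event} holds with probability at least $1-4n^{-2}$, and we work
on this event.

By \eqref{eq:err}, $\|\mE^0\|\le2\eta\sigma_1=\theta_0\sigma_r/\sqrt\nu$. Lemma
\ref{l:step} gives
$\fro{\mE^1}\le20\theta_0\fro{\mE^0}\le\varepsilon\fro{\mE^0}$. Since $\mE^0$
has rank at most $2r$, it follows that
\[
\fro{\mE^1}\le20\sqrt{2r}\,\theta_0^2\,\frac{\sigma_r}{\sqrt\nu}
=\sqrt2\,\varepsilon\,\frac{\theta_1\sigma_r}{\sqrt\nu}
\le\frac{\theta_1\sigma_r}{\sqrt\nu}.
\]
Whenever $\fro{\mE^t}\le\theta_1\sigma_r/\sqrt\nu$, Lemma \ref{l:step} gives
$\fro{\mE^{t+1}}\le\varepsilon\fro{\mE^t}$, so the same condition holds at
$t+1$. Induction proves the first inequality in \eqref{eq:main}. The second
follows from $\mX^t-\Xn=\cH^\dagger\mE^t$ and $\|\cH^\dagger\|\le1$.
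\end{proof}

\subsection{Proof of Lemma \ref{l:prob}}

Both bounds are instances of (F3) with $\beta=2\nu\rho$ and $d_1+d_2\le2sn^2$,
and a union bound combines them. The first is known from \cite{CGMW}, and we
use the usual argument of matrix completion \cite{R}. For the second we bound
the variance by row and column norms, in the spirit of \cite[Lemma 2]{CWW}.

Put $\cR_i=\cP\cG_i$. Since
$\fro{\cP\mW}^2\le\fro{\mU^\ct\mW}^2+\fro{\mW\mV}^2$, every unit vector
$\vv\in\C^s$ satisfies
\[
\fro{\cR_i\vv}^2\le\frac1{w_i}\sum_{j+k=i}
\big(\|\mU_j^\ct\vv\|_2^2+\|\ve_k^\ct\mV\|_2^2\big)\le2\rho .
\]
By \eqref{eq:Q}, $\cP(\cQ-\cI)\cP$ is the sum of the independent, centered,
self-adjoint operators $\cS_i=\cR_i\mM_i\cR_i^*$. From \eqref{eq:basic} and
$\sum_i\cG_i\cG_i^*\preceq\cI$ we get
\[
\|\cS_i\|\le2\nu\rho,\qquad
\sum_i\Ex\cS_i^2\preceq2\rho\sum_i\cR_i(\Ex\mM_i^2)\cR_i^*\preceq2\nu\rho\,\cI .
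\]

Likewise, $(\cQ-\cI)\Zn/\sigma_1$ is the sum of the independent, centered
matrices $\mS_i=\mJ_i\otimes(\mM_i\vx_i^\natural)/\sigma_1$. The vector
$\vx^\natural_{j+k}=\mU_j\bm\Sigma\mV^\ct\ve_k$ has norm at most
$\rho\sigma_1$, so
$\|\mS_i\|=\|\mM_i\vx_i^\natural\|_2/\sigma_1\le\nu\rho$. Every
$\vx_i^\natural$ occurs in the first column or the last block row of $\Zn$,
whence
\[
\fro{\Xn}^2\le\|\mU\bm\Sigma\mV^\ct\ve_0\|_2^2
+\fro{\mU_{n_1-1}\bm\Sigma\mV^\ct}^2\le2\rho\sigma_1^2 .
\]
Both variances in (F3) are therefore at most
$\sum_i\Ex\|\mS_i\|^2\le\nu\fro{\Xn}^2/\sigma_1^2\le2\nu\rho$. \qed

\subsection{Proof of Lemma \ref{l:geo}}

These are the perturbation bounds of \cite{WCCL} in spectral norm form. Since
$\|\mE^t\|<\sigma_r$, the matrix $\mZ^t$ has rank exactly $r$. From
$\mL_t\mZ^t=\bm0$ we get $\mL_t\mU=-\mL_t\mE^t\mV\bm\Sigma^{-1}$, so (F2) gives
$\|\mL-\mL_t\|=\|\mL_t\mU\|\le\delta$. In the same way
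$\|\mR-\mR_t\|\le\delta$. Moreover
$\mL_t\mE^t\mR=\mL_t\mZ^t\mR-\mL_t\Zn\mR=\bm0$. The three claims can now be
read off from
\begin{gather*}
(\cP_t-\cP)\mW=(\mL-\mL_t)\mW\mR+\mL_t\mW(\mR-\mR_t),\\
(\cI-\cP)\mE^t=(\mL-\mL_t)\mE^t\mR,\qquad
(\cI-\cP_t)\mE^t=\mL_t\mE^t(\mR_t-\mR),
\end{gather*}
where $\mW$ is arbitrary. \qed

\subsection{Proof of Lemma \ref{l:step}}

By \eqref{eq:basic} we have $\cQ^2\preceq\nu\cQ$, and hence
\[
\|\cP\cQ\|=\|\cQ\cP\|=\|\cP\cQ^2\cP\|^{1/2}\le\sqrt{\nu(1+\theta)}\le2\sqrt\nu .
\]
Write $\mE=\mE^t=\cP\mE+\mF$. Lemma \ref{l:geo} gives
$\fro{\mF}\le\theta\fro{\mE}/\sqrt\nu$ and $\|\cP-\cP_t\|\le2\theta/\sqrt\nu$.
Therefore
\begin{align*}
\fro{(\cI-\cP\cQ)\mE}&=\fro{\cP(\cI-\cQ)\cP\mE+\mF-\cP\cQ\mF}
\le4\theta\fro{\mE},\\
\fro{(\cP-\cP_t)\cQ\mE}&\le\frac{2\theta}{\sqrt\nu}
\big(2\sqrt\nu\,\fro{\mE}+\nu\fro{\mF}\big)\le6\theta\fro{\mE}.
\end{align*}
The two matrices on the left sum to $(\cI-\cP_t\cQ)\mE$, so \eqref{eq:err}
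finishes the proof. \qed

\subsection{Proof of Corollary \ref{cor}}

This subsection is not needed for Theorem \ref{thm}. Let
$g=\fro{(\cQ-\cI)\mE^0}$. By \eqref{eq:Q} and \eqref{eq:basic},
$g\le\nu\sqrt n\,\fro{\mX^0-\Xn}$. With $\mN=(\cQ-\cI)\Zn$ we have
$\mZ^0=\cT_r(\Zn+\mN)$, so (F1) gives $\fro{\mE^0-\mN}\le\fro{\mN}$. Squaring,
and using that $\cQ$ is self-adjoint, we find
\[
\fro{\mE^0}^2\le2\operatorname{Re}\langle\mN,\mE^0\rangle
=2\operatorname{Re}\langle\Zn,(\cQ-\cI)\mE^0\rangle\le2\sqrt r\,\sigma_1g .
\]
Now \eqref{eq:err} and Lemma \ref{l:geo} yield
\[
\fro{\mE^1}\le2\fro{(\cI-\cP_0)\mE^0}+2g
\le\frac{2\fro{\mE^0}^2}{\sigma_r}+2g
\le6\kappa\nu\sqrt{rn}\,\fro{\mX^0-\Xn}.
\]
Since $r=\fro{\mV}^2\le n\rho$, we have $\mu_1\ge1$, and \eqref{eq:n} implies
$6\kappa\nu\sqrt r\le\varepsilon\sqrt n$. For $t\ge1$ we conclude that
$\fro{\mX^t-\Xn}\le\varepsilon^{t-1}\fro{\mE^1}\le
n\varepsilon^t\fro{\mX^0-\Xn}$. The case $t=0$ is trivial. \qed

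\section{Conclusion}

Linear convergence of FIHT-VHL follows from two applications of the matrix
Bernstein inequality and the relation $\cQ^2\preceq\nu\cQ$, with no restricted
isometry at the iterates. The argument also saves a factor $\sqrt r\log(sn)$ in
the number of samples. It leaves open whether \eqref{eq:printed} holds during
the first $2\log n/\log\log n$ iterations.

\end{document}
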